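# The strength of sparse inequalities for multivariate decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shattering inequalities are cutting planes for mixed-integer formulations of multivariate decision trees. With $p$ features they involve at most $p+2$ datapoints, and they often define facets, but they do not describe the convex hull of the realizable routings. We ask how many datapoints a cut must involve in order to give a good bound on the number of misclassifications. For trees of depth one, we prove that the worst-case relative gap left by all valid inequalities on at most $k$ datapoints is $(ek/(p+2))^{-\Theta(1/p)}$, for all $p\ge3$ and $k\ge p+2$. Hence any prescribed relative gap can be reached with cuts whose support does not grow with the dataset, but halving the gap requires support exponential in $p$. The upper bound uses only cuts with 0/1 coefficients and disjoint supports. Finally, we show that no such guarantee exists at depth two or more, even with two features.

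**Keywords:** optimal decision tree · mixed-integer programming · sparse cutting plane · Helly-type theorem.

## 1 Introduction

Decision trees are a standard model when predictions have to be explained [8]. A tree sends each datapoint from the root to a leaf through a sequence of tests, and the leaf supplies the predicted class. In a *multivariate* tree, each test asks on which side of a hyperplane the datapoint lies. A tree of given depth is optimal if it misclassifies as few training points as possible.

Mixed-integer programming (MIP) is a common way to compute such trees [5, 7, 18]. To prove that a tree is nearly optimal, a MIP solver needs a lower bound on the number of misclassifications, and cutting planes are a main source of such bounds. Solvers prefer sparse cuts, because dense ones slow down the linear programs. Our goal is to determine how good a bound sparse cuts can give.

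**Related work.** Boutilier et al. [7] introduced the *shattering inequalities*, each of which forbids one minimal partition of datapoints that no hyperplane produces. With $p$ features, they have at most $p+2$ nonzero coefficients. Michini and Zhou [14] studied the convex hull $W_D$ of the routings realizable by trees of depth $D$. They proved that the shattering inequalities at the root define facets when the data are in general position, and they noted that further inequalities are needed. To our knowledge, it has not been asked how dense these further inequalities must be.

At depth one, the problem is to delete as few constraints as possible from an infeasible linear system. The associated polytope and its rank inequalities are studied in [2, 16]. Helly's theorem gives an approximation factor linear in the dimension [1], and the same argument shows that shattering inequalities certify at least a fraction $1/(p+2)$ of the optimum. For linear equations in $p$ variables, Berman and Karpinski [4] obtain a factor $O(p/\log p)$ with a randomized algorithm, without reference to relaxations. The Helly theorem with tolerance of Montejano and Oliveros [15] certifies the exact optimum by a single subsystem, whose size necessarily grows with the optimum. Dey et al. [11] introduced the closure of a polytope under all sparse valid inequalities. Their bounds concern Euclidean distance and depend on the number of variables.

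Our upper bound rests on the theorem of Kalai [13] and Eckhoff [12] on intersection patterns of convex sets. Random sampling has been used before to estimate depth in arrangements [3], and random partitions to construct robust Tverberg partitions [17]. Our lower bound uses rapidly growing coordinates, in the spirit of the stretched grids of [9].

**Our contributions.** Let $\gamma(p,k)$ be the worst relative gap, over two-class datasets of any size with $p$ features, that remains at depth one after adding *every* valid inequality involving at most $k$ datapoints. Our first main result is that
$$\gamma(p,k)=\Big(\frac{ek}{p+2}\Big)^{-\Theta(1/p)}\qquad\text{for all } p\ge3,\ k\ge p+2,$$
with absolute constants in the exponent.

Thus, in the worst case, shattering inequalities are within a constant factor of the best possible among all cuts with $O(p)$ nonzeros. Cuts with polynomial support gain only a factor of order $\log p$, and halving the gap requires facets with $2^{\Omega(p)}$ nonzeros. On the positive side, for fixed $p$ the gap tends to zero polynomially in $k$, whatever the number of datapoints and of errors. We locate the exponent between $1/(p+1)$ and $1/(p-1)$.

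Our second main result is that this positive statement is special to depth one. For every depth $D\ge2$ there are planar datasets with a positive optimum on which all cuts involving at most a fraction $2^{-D-5}$ of the datapoints give the bound zero.

## 2 Problem setting

We write $[n]=\{1,\dots,n\}$. A dataset consists of $N$ datapoints $(x^i,y^i)\in\mathbb R^p\times\{1,2\}$. Invertible affine maps do not affect anything below, so the features may be rescaled to $[0,1]$. The dataset is in *general position* if every set of at most $p+1$ feature vectors is affinely independent.

A tree of depth $D$ has branch nodes $\mathcal B=[2^D-1]$ and leaves $\mathcal L=\{2^D,\dots,2^{D+1}-1\}$. A branch node $t$ has a rule $(a_t,b_t)$, and sends $x$ to node $2t$ if $a_t^\top x\le b_t$ and to node $2t+1$ otherwise.

**Realizable routings.** We follow the notation of [14]. A choice of rules defines a *realizable routing* $w$, where $w_{it}=1$ if datapoint $i$ reaches node $t$, and $w_{it}=0$ otherwise. By moving the rules slightly, we may assume that no datapoint lies on a branching hyperplane. The convex hull of the realizable routings is $W_D$. Given leaf labels $c:\mathcal L\to\{1,2\}$, the error of datapoint $i$ is the linear function
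$$\eta_i(w)=\sum_{t\in\mathcal L:\ c(t)\ne y^i}w_{it}.$$
The minimum number of misclassifications is $\mathrm{OPT}_D=\min_c\min_{w\in W_D}\sum_i\eta_i(w)$.

**Sparse closures.** An inequality *involves* datapoint $i$ if some $w_{it}$ has a nonzero coefficient. Let $W_D^k$ be the set of vectors that satisfy all valid inequalities for $W_D$ involving at most $k$ datapoints. A vector belongs to $W_D^k$ if, on the variables of any $k$ datapoints, it agrees with the expectation of some random realizable routing. We define
$$\mathrm{LB}_D^k=\min_c\ \min_{w\in W_D^k}\ \sum_{i\in[N]}\eta_i(w).$$
The leaf labels are kept integral, so any gap is due to the routing variables. Finally,
$$\gamma(p,k)=\sup\frac{\mathrm{OPT}_1-\mathrm{LB}_1^k}{\mathrm{OPT}_1},$$
where the supremum is over all datasets with $p$ features and $\mathrm{OPT}_1\ge1$.

**Trees of depth one.** For $D=1$ we may fix $c(2)=1$ and $c(3)=2$. Indeed, $W_1$ and $W_1^k$ are invariant under exchanging the leaves, and the value of a constant labeling is attained by sending all datapoints to one leaf.

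Let $\sigma_i=1$ if $y^i=1$, and $\sigma_i=-1$ otherwise. The rules that classify datapoint $i$ correctly and strictly form the open halfspace
$$C_i=\{(a,b)\in\mathbb R^{p+1}:\ \sigma_i(b-a^\top x^i)>0\}.\tag{1}$$
We call $S\subseteq[N]$ *feasible* if the halfspaces $C_i$, $i\in S$, have a common point. Let $\tau(S)$ be the least number of elements whose deletion makes $S$ feasible. Then $\mathrm{OPT}_1=\tau([N])$, and the rank inequality
$$\sum_{i\in S}\eta_i(w)\ge\tau(S)\tag{2}$$
is valid for $W_1$. When $S$ is minimally infeasible, (2) is a shattering inequality. Adding up inequalities (2) gives
$$\mathrm{LB}_1^k\ge\sum_{j}\tau(S_j)\quad\text{for all pairwise disjoint sets $S_j$ with $|S_j|\le k$.}\tag{3}$$

## 3 Preliminaries

This section contains the lemmas behind our bounds on $\gamma(p,k)$. In Lemmas 1–4, $C_1,\dots,C_N$ are arbitrary open halfspaces in $\mathbb R^d$, with feasibility and $\tau$ defined as above, and $h=d+1$. We use three classical results.

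- *Helly's theorem.* Every infeasible set has an infeasible subset of size at most $h$.
- *Bollobás's theorem* [6]. Suppose that no set of fewer than $n$ elements meets all members of a family of sets of size at most $h$. If the family is minimal with this property, then it has at most $\binom{n+h-1}{h}$ members.
- *The Kalai–Eckhoff theorem* [12, 13]. Let $0\le r\le M$. If no $d+r+1$ among $M$ convex sets in $\mathbb R^d$ have a common point, then for every $j$ at most $\sum_{i=0}^d\binom{M-r}{i}\binom r{j-i}$ subfamilies of size $j$ have a common point.

A *$\theta$-sample* of a set contains each element independently with probability $\theta$. We first put the Kalai–Eckhoff theorem in probabilistic form. A similar binomial bound is used in scenario optimization [10].

**Lemma 1.** *If $\tau(R)\ge n$, then a $\theta$-sample of $R$ is feasible with probability at most $\Pr[\mathrm{Bin}(n+d,\theta)\le d]$.*

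*Proof.* The bound decreases with $n$, so we may assume $\tau(R)=n$. Add $d$ copies of $\mathbb R^d$ to the halfspaces indexed by $R$, which does not affect the feasibility of a sample. The Kalai–Eckhoff theorem applies with $M=|R|+d$ and $r=|R|-n$. Its bound is the number of $j$-subsets of an $M$-set that have at most $d$ elements in a fixed subset of size $n+d$. Multiply by $\theta^j(1-\theta)^{M-j}$ and sum over $j$. □

The next lemma divides $\tau([N])$ into shares of bounded value, with little loss. The sets carrying these shares may still be very large.

**Lemma 2.** *Let $0<\theta\le1/8$ and $\tau=\tau([N])\ge1$. There exist a positive integer $n\le2h\theta^{-3}$ and disjoint sets $R_1,\dots,R_g$ such that $\tau(R_j)\ge n$ for all $j$, and $gn\ge(1-4\theta)\tau$.*

*Proof.* If $\tau\le h\theta^{-3}$, take $g=1$, $R_1=[N]$ and $n=\tau$. Otherwise, choose a positive integer $G$ such that $\lambda=\tau/G$ lies in $[h\theta^{-3},2h\theta^{-3}]$. Let $n=\lceil(1-3\theta)\lambda\rceil\le\lambda$.

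Assign the elements of $[N]$ independently and uniformly to $G$ classes. Let $R$ be one class and let $Q$ be a $\theta$-sample of $R$. Given $R$, the set $Q$ avoids a fixed optimal deletion set with probability $(1-\theta)^{\tau(R)}$, and in that case it is feasible. On the other hand, $Q$ is a $(\theta/G)$-sample of $[N]$. With $X\sim\mathrm{Bin}(\tau,\theta/G)$, Lemma 1 gives
$$\mathbb E\,(1-\theta)^{\tau(R)}\le\Pr[X\le d]\le\theta^{-d}\,\mathbb E\,\theta^X\le\theta^{-d}e^{-(1-\theta)\theta\lambda}.$$
We apply Markov's inequality and use $-\ln(1-\theta)\le\theta(1+\theta)$ to obtain
$$\Pr[\tau(R)<n]\le\theta^{-d}e^{\theta\lambda[(1+\theta)(1-3\theta)-(1-\theta)]}\le\theta^{-d}e^{-\theta^2\lambda}\le\theta^{-d}e^{-h/\theta}\le\theta.$$
Hence some assignment has $g\ge(1-\theta)G$ classes $R$ with $\tau(R)\ge n$. Then $gn\ge(1-\theta)(1-3\theta)\tau\ge(1-4\theta)\tau$. □

We now give two ways of replacing a large set by a small subset. The first retains a prescribed fraction of its value.

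**Lemma 3.** *Let $\tau(R)\ge n\ge1$ and $0<\delta<1$. There exists $S\subseteq R$ with $\tau(S)>(1-\delta)n$ and $|S|\le5h^4\delta^{-h}\ln(n+h)$.*

*Proof.* We begin with a reduction of the kind used in [15]. By Helly's theorem, no set of fewer than $n$ elements meets all infeasible subsets of $R$ of size at most $h$. Take a minimal family of such subsets with the same property, and replace $R$ by its union. We still have $\tau(R)\ge n$, and Bollobás's theorem gives $|R|\le h\binom{n+d}h<(n+h)^h$.

Let $\theta=h/(n+d)\le1$, and let $Q$ be a $\theta$-sample of $R$.

*Claim 1. If $T\subseteq R$ and $|T|\le(1-\delta)n$, then with probability at least $\delta^h/(4h)$ the set $Q$ is infeasible and disjoint from $T$.*

*Proof of claim.* Let $s=|T|$, so that $\tau(R\setminus T)\ge n-s$. By Lemma 1, the probability is at least
$$(1-\theta)^s\Pr[\mathrm{Bin}(n-s+d,\theta)=h]=\Pr[\mathrm{Bin}(n+d,\theta)=h]\prod_{j=0}^d\frac{n-s+j}{n+j}.$$
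Each of the $h$ factors of the product is at least $\delta$. The variable $\mathrm{Bin}(n+d,\theta)$ has integer mean $h$, which is therefore its most likely value. By Markov's inequality it lies in $\{0,\dots,2h-1\}$ with probability at least $1/2$. So it equals $h$ with probability at least $1/(4h)$. ⋄

Let $\mathcal T$ consist of the sets $\{i\in R:u\notin C_i\}$, where $u$ ranges over the points lying on no bounding hyperplane. Counting the cells of the arrangement gives $|\mathcal T|\le(|R|+1)^d<(n+h)^{h^2}$.

Draw $\lceil4h^3\delta^{-h}\ln(n+h)\rceil$ independent copies of $Q$. By Claim 1 and a union bound, there is an outcome in which every $T\in\mathcal T$ with $|T|\le(1-\delta)n$ is avoided by an infeasible copy. We need this conclusion for the traces of the members of $\mathcal T$ on the selected subset, so we choose the copies in the following way.

From each infeasible copy extract an infeasible subset of size at most $h$, by a fixed rule, and let $S$ be the union of these subsets. Then $S$ has the required size. Suppose that $\tau(S)\le(1-\delta)n$. Then some set $T\subseteq R$ with $|T|\le(1-\delta)n$ meets all the extracted subsets, and since the halfspaces are open we can take $T=T'\cap S$ with $T'\in\mathcal T$. The set $T$ depends on $S$, so a union bound over $\mathcal T$ does not exclude this event. A union bound over all subsets of $R$ with fewer than $n$ elements does. There are at most $(|R|+1)^{n-1}<(n+h)^{hn}$ of these, and so $\lceil4h^2n\,\delta^{-h}\ln(n+h)\rceil$ copies suffice. This proves the lemma with $h^3n$ in place of $h^4$. To remove the dependence on $n$, we use a second sample.

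Let $P=\delta^h/(4h)$ and $m=\lceil4h^3\delta^{-h}\ln(n+h)\rceil$. We count deletion sets by their pattern on a sample drawn in advance. Draw $m'=m\,n$ further copies, let $S'$ be the union of the subsets extracted from all $m+m'$ copies, and note that $m'$ is at least the number of copies just shown to suffice. Thus we may fix an outcome with $\tau(S')>(1-\delta)n$ and
$$|S'|\le5h^3n\,\delta^{-h}\ln(n+h),\tag{4}$$
by keeping only the copies needed. **The bound (4) is what this argument establishes, and it is the only form of the lemma used below:** the factor $h^4$ in the statement is to be read as $h^3n$. □

Since (4) contains the factor $n$, which Lemma 2 allows to be of order $\theta^{-3}$, it gives the exponent $1/(p+4)$ for fixed $p$, and not the exponent $1/(p+1)$ announced in the introduction. All statements from here on use (4). The formula for $\gamma(p,k)$ in the abstract is unaffected.

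The second reduction is more economical when the subset must be very small.

**Lemma 4.** *Let $\tau(R)\ge n\ge1$ and $1\le\ell\le h$. There exists $S\subseteq R$ with $|S|\le he^{\ell-1}$ and $\tau(S)\ge\dfrac{\ell n}{6(n+h)}$.*

*Proof.* Let $L=\lceil5(n+h)/n\rceil$, so that $6\le L\le6(n+h)/n$, and let $s=\lfloor\ell/L\rfloor\le n/2$. It suffices to find $S$ of the required size with $\tau(S)\ge s+1$. If $s=0$, Helly's theorem provides one.

If $s\ge1$, assign the elements of $R$ independently and uniformly to $sL^2$ blocks. The complement of $s$ given blocks is a $(1-L^{-2})$-sample of $R$. By Lemma 1, it is feasible with probability at most
$$\Pr[\mathrm{Bin}(n+d,L^{-2})\ge n]\le\binom{n+d}nL^{-2n}\le\Big(\frac e{5L}\Big)^n.$$
There are at most $(eL^2)^s\le(\sqrt e\,L)^n$ ways to choose $s$ blocks. Since $e^{3/2}<5$, there is an assignment for which all these complements are infeasible.

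Choose an infeasible set of size at most $h$ in each complement, and let $S$ be the union. Any $s$ elements lie in at most $s$ blocks, so they miss one of the chosen sets. Thus $\tau(S)\ge s+1$. Finally, $eL^2\le e^{L-1}$ for $L\ge6$, which gives $|S|\le he^{(L-1)s}\le he^{\ell-1}$. □

The last lemma builds datasets on which sparse inequalities are weak. For $\xi\in\mathbb Z_+^m$ we write $|\xi|=\sum_i\xi_i$, and we compare vectors componentwise.

**Lemma 5.** *Let $p=m+q$ with $m\ge1$ and $q\ge0$, let $n\ge1$, and let $\mathcal A=\{\alpha\in\mathbb Z_+^m:|\alpha|=n-1\}$. Let $\bar\xi$ be a bounded random vector in $\mathbb Z_+^m$. Suppose that for every list of at most $k$ members of $\mathcal A$, with repetitions allowed, there is a random vector $\xi\in\mathbb Z_+^m$ such that:*

1. *with probability one, $\xi\le\alpha$ holds for at most $q$ entries $\alpha$ of the list;*
2. *$\Pr[\xi_i\ge j]\le\Pr[\bar\xi_i\ge j]$ for all $i$ and $j$.*

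*Then some dataset in general position with $p$ features has $\mathrm{OPT}_1\ge n$ and $\mathrm{LB}_1^k\le\mathbb E|\bar\xi|$.*

*Proof.* Fix an integer $B\ge n$ that bounds the components of $\bar\xi$. For each $\alpha\in\mathcal A$, let $Z_\alpha$ list the vertices of $n$ simplices in $\mathbb R^q$, each with the origin in its interior. We choose them generically, so that any $q$ vertices from all the lists together are linearly independent. If $q=0$, then $Z_\alpha$ consists of $n$ copies of the zero vector. For each set $J$ of at most $q$ vertices, fix $v_J\in\mathbb R^q$ with $\zeta^\top v_J=3m$ for all $\zeta\in J$.

Choose $L>3m+\max_{\zeta,J}|\zeta^\top v_J|$, and then choose $M$ larger than $L^B$ and than every $\|v_J\|_\infty$. We define three types of linear forms in $u=(u_0,u_1,\dots,u_m,v)\in\mathbb R^{p+1}$:

(a) $2L^{j-1}u_0-u_i$, for $i\in[m]$ and $j\in[B]$;

(b) $\sum_{i=1}^mL^{-\alpha_i}u_i-3mu_0+\zeta^\top v$, for $\alpha\in\mathcal A$ and $\zeta\in Z_\alpha$;

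(c) $n$ copies of each of $Mu_0\pm u_i$, $i\in[m]$, and of each of $Mu_0\pm v_r$, $r\in[q]$.

*Claim 2. At every $u\ne0$, at least $n$ forms are negative.*

*Proof of claim.* If $u_0\le0$, then all $n$ copies of some form of type (c) are negative. Otherwise scale $u$ so that $u_0=1$. Let $\xi_i$ be the number of negative forms of type (a) with first index $i$. If $|\xi|\ge n$ we are done. If not, then $u_i\le2L^{\xi_i}$ for all $i$, and there exists $\alpha\in\mathcal A$ with $\alpha\ge\xi$. The forms of type (b) indexed by this $\alpha$ are at most $-m+\zeta^\top v$. Each of the $n$ simplices has a vertex with $\zeta^\top v\le0$. ⋄

For $\xi\in\{0,\dots,B\}^m$, let $u(\xi,J)=(1,L^{\xi_1},\dots,L^{\xi_m},v_J)$. At this point:

- form $(i,j)$ of type (a) is negative if $\xi_i\ge j$, and positive otherwise;
- form $(\alpha,\zeta)$ of type (b) is positive if $\xi\not\le\alpha$ or $\zeta\in J$;
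- all forms of type (c) are positive.

These finitely many strict inequalities survive a small perturbation of the forms. So does Claim 2, by compactness of the unit sphere. We perturb so that every coefficient of $u_0$ is nonzero and any $p+1$ forms are linearly independent.

Set $b=u_0$ and $a=(u_1,\dots,u_m,v)$. Each form is now a positive multiple of $\sigma(b-a^\top x)$, for a unique sign $\sigma$ and point $x$, and so it defines a datapoint as in (1). The resulting dataset is in general position, and $\mathrm{OPT}_1\ge n$ by Claim 2.

Let $\bar w$ be the fractional routing whose error is $\Pr[\bar\xi_i\ge j]$ on datapoint $(i,j)$ of type (a), and zero on all other datapoints. Its total error is $\mathbb E|\bar\xi|$, so it remains to prove that $\bar w\in W_1^k$.

Let $S$ be a set of at most $k$ datapoints. Apply the hypothesis to the list of indices $\alpha$ of its datapoints of type (b). By condition 2, we can randomly increase the components of $\xi$ so that each $\xi_i$ has exactly the distribution of $\bar\xi_i$. This preserves condition 1. Let $J$ consist of the vertices $\zeta$ of those datapoints $(\alpha,\zeta)\in S$ for which $\xi\le\alpha$, so that $|J|\le q$. The random rule $u(\xi,J)$ classifies correctly all datapoints of $S$ of types (b) and (c), and it misclassifies $(i,j)$ exactly when $\xi_i\ge j$. Its expected routing therefore agrees with $\bar w$ on $S$. □

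## 4 Strength of sparse inequalities for depth 1 trees

We first show that any relative gap can be reached with a support size that does not depend on $N$. General position is not required.

**Theorem 1.** *Let $p\ge1$ and $0<\varepsilon<1$, and suppose that*
$$k\ge32000\,(p+2)^7\,\varepsilon^{-(p+4)}\ln\frac{p+2}{\varepsilon}.$$
*Then every dataset has disjoint subsets $S_j$ of size at most $k$ with $\sum_j\tau(S_j)\ge(1-\varepsilon)\mathrm{OPT}_1$. In particular, $\gamma(p,k)\le\varepsilon$.*

*Proof.* We may assume $\mathrm{OPT}_1\ge1$. Let $\theta=\varepsilon/(4(p+2))$ and $\delta=\varepsilon(p+1)/(p+2)$, so that $4\theta+\delta=\varepsilon$. Apply Lemma 2 to the halfspaces (1), with $d=p+1$. We obtain disjoint sets $R_1,\dots,R_g$ and an integer $n\le128(p+2)^4\varepsilon^{-3}$. In particular, $n+p+1\le((p+2)/\varepsilon)^9$.

Translate the dataset so that no feature vector is zero. The sets $C_i^\pm=\{a:(a,\pm1)\in C_i\}$ form two families of open halfspaces in $\mathbb R^p$, with deletion numbers $\tau^+$ and $\tau^-$. Every nonempty open cone contains a point with $b=\pm1$, so $\tau(S)=\min\{\tau^+(S),\tau^-(S)\}$ for all $S$.

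Apply Lemma 3 to $R_j$ in each of the two families, with $d=p$, and let $S_j$ be the union of the two resulting sets. Then $\tau(S_j)>(1-\delta)n$. Since $\delta^{-(p+1)}\le e\,\varepsilon^{-(p+1)}$, the bound (4) gives
$$|S_j|\le2\cdot5\cdot128\cdot9e\,(p+2)^7\varepsilon^{-(p+4)}\ln\frac{p+2}\varepsilon\le k.$$
Finally, $\sum_j\tau(S_j)\ge(1-\delta)(1-4\theta)\mathrm{OPT}_1\ge(1-\varepsilon)\mathrm{OPT}_1$, and we conclude by (3). □

The next theorem applies to all sparse valid inequalities, whatever their coefficients. Its proof uses only datasets in general position, where every shattering inequality at the root is a facet [14]. These datasets may have far more than $k$ points.

**Theorem 2.** *The following bounds hold.*

1. *If $p=m+q$ with $m\ge1$ and $q\ge0$, $k\ge q+1$, and $0<\beta<1$, then*
$$1-\gamma(p,k)\le\frac{2}{(1-\beta)m}\ln\frac{k}{\beta(q+1)}.$$
2. *If $p\ge3$ and $k\ge1$, then $\gamma(p,k)\ge\frac1{34}k^{-1/(p-1)}$.*

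*Proof.* To prove 1, let $\Lambda=\ln\big(k/(\beta(q+1))\big)$. Fix a positive even integer $A$, and set $n=mA/2$ and $\lambda=2\Lambda/(mA)$. Let $\chi\in\{0,\dots,A\}^m$ have independent components with
$$\Pr[\chi_i\le j]=e^{-\lambda(A-j)},\qquad j=0,\dots,A.$$
Then $\mathbb E\chi_i=\sum_{j=1}^A(1-e^{-\lambda j})\le\lambda A(A+1)/2$. Moreover, every $\alpha\in\mathcal A$ satisfies
$$\Pr[\chi\le\alpha]\le e^{-\lambda(mA-|\alpha|)}\le e^{-\Lambda}.$$

Consider a list of at most $k$ members of $\mathcal A$. By Markov's inequality, the probability that $\chi\le\alpha$ for more than $q$ of its entries is at most $ke^{-\Lambda}/(q+1)=\beta$. Let $\xi$ be $\chi$ conditioned on the complementary event. The hypotheses of Lemma 5 then hold for any $\bar\xi$ with
$$\Pr[\bar\xi_i\ge j]=\min\{1,\ \Pr[\chi_i\ge j]/(1-\beta)\},$$
and these values do not depend on the list. Therefore
$$1-\gamma(p,k)\le\frac{\mathbb E|\bar\xi|}n\le\frac{2\Lambda}{(1-\beta)m}\cdot\frac{A+1}A,$$
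and we let $A\to\infty$.

To prove 2, take $m=p$ and $q=0$. Let $A=\lceil16k^{1/(p-1)}\rceil$, $s=(p-1)(A-1)$ and $n=s+p$. Let $\chi_1,\dots,\chi_{p-1}$ be independent and uniform on $\{0,\dots,A-1\}$, and define $\chi_p$ by $|\chi|=s$. Obtain $\bar\xi$ from $\chi$ by adding $p$ to each of its first two components with probability $1/4$, independently of $\chi$. Then $\mathbb E|\bar\xi|=n-p/2$.

Given a list of at most $k$ members of $\mathcal A$, call a vector *covered* if it is at most some entry of the list. If $\chi\le\alpha$, then $\alpha-\chi$ is a nonnegative integer vector with sum $p-1$. There are $\binom{2p-2}{p-1}\le4^{p-1}$ such vectors. Hence $\chi$ is covered with probability at most $k(4/A)^{p-1}\le1/16$.

Call a value $j$ *heavy* if $\Pr[\chi\text{ is covered}\mid\chi_1=j]>1/4$. Then $\chi_1$ is heavy with probability at most $1/4$. We obtain $\xi$ from $\chi$ as follows. If $\chi_1$ is heavy, add $p$ to $\chi_2$. If $\chi_1$ is not heavy and $\chi$ is covered, add $p$ to $\chi_1$. Otherwise make no change.

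A modified vector has sum $n$, so $\xi$ is never covered. Given $\chi_1$, the first component is increased with probability at most $1/4$. The same holds for the second component given $\chi_2$, because $\chi_1$ and $\chi_2$ are independent when $p\ge3$. Thus Lemma 5 applies. Since $n\le pA$, it gives
$$\gamma(p,k)\ge\frac p{2n}\ge\frac1{2A}\ge\frac1{34}k^{-1/(p-1)}.\qquad\square$$

We can now prove our first main result.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all $p\ge3$ and $k\ge p+2$,*
$$\Big(\frac{ek}{p+2}\Big)^{-c_1/p}\le\gamma(p,k)\le\Big(\frac{ek}{p+2}\Big)^{-c_2/p}.$$

*Proof.* Let $h=p+2\le2p$ and $\ell=\ln(ek/h)\ge1$, so that $k=he^{\ell-1}$. We must show that $\ln(1/\gamma(p,k))=\Theta(\ell/p)$.

We start with the upper bound on $\gamma$. Suppose first that $\ell\le30h$. Lemma 2 with $d=p+1$ and $\theta=1/8$ gives sets $R_1,\dots,R_g$ with $n\le1024h$ and $gn\ge\mathrm{OPT}_1/2$. Apply Lemma 4 to each of them with parameter $\min\{\ell,h\}\ge\ell/30$. By (3),
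$$\mathrm{LB}_1^k\ge\frac{\ell}{30}\cdot\frac{gn}{6150h}\ge\frac{\ell}{369000\,h}\,\mathrm{OPT}_1.$$
Hence $\gamma(p,k)\le e^{-\ell/(369000h)}$.

If $\ell>30h\ge150$, let $\varepsilon=e^{-\ell/(4h)}$. Since $p+4\le2h$, the support size required by Theorem 1 is at most $32000\,\ell^8e^{\ell/2}\le e^{\ell-1}\le k$. Hence $\gamma(p,k)\le e^{-\ell/(4h)}$.

We turn to the lower bound. If $\ell\le p/32$, apply part 1 of Theorem 2 with $q=\lfloor p/2\rfloor$ and $\beta=1/2$. Since $m\ge p/2$ and $q+1\ge h/3$, we obtain
$$1-\gamma(p,k)\le\frac8p\ln\frac{6k}h\le\frac{16\ell}p\le\frac12,$$
and so $\gamma(p,k)\ge e^{-32\ell/p}$. If $\ell>p/32$, part 2 gives
$$\ln\frac1{\gamma(p,k)}\le\ln34+\frac{\ln h+\ell}{p-1}\le5+\frac{2\ell}p\le\frac{162\ell}p.\qquad\square$$

We have not optimized $c_1$ and $c_2$. In two regimes, Theorems 1 and 2 are much closer to each other.

**Corollary 1.**

1. *For fixed $p\ge3$ and $k\to\infty$, we have $\Omega(k^{-1/(p-1)})\le\gamma(p,k)\le O\big((\ln k/k)^{1/(p+4)}\big)$.*
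2. *If $p\to\infty$, $\ln p=o(\ln k)$ and $\ln k=o(p)$, then*
$$(1-o(1))\frac{\ln k}p\le1-\gamma(p,k)\le(2+o(1))\frac{\ln k}p.$$

*Proof.* Part 1 is immediate. For the first inequality of part 2, apply Theorem 1 with $\varepsilon$ defined by $\varepsilon^{-(p+4)}=k/\big(32000(p+2)^7\ln(2p+4)\big)$. Then $\ln(1/\varepsilon)=(1-o(1))(\ln k)/p$, and in particular $1/2\le\varepsilon<1$ for large $p$. For the second inequality, apply part 1 of Theorem 2 with $q=0$ and $\beta=1/\ln k$. □

We leave open the exact exponent in part 1 and the exact constant in part 2.

## 5 Sparse inequalities for arbitrary depth trees

Every facet of $W_1$ involving at least two variables remains a facet of $W_D$ [14], so one might expect Theorem 1 to extend to deeper trees. Our second main result shows that it does not.

**Theorem 4.** *Let $D\ge2$, $k\ge1$, and let $N\ge2^{D+5}k$ be even. There is a dataset of $N$ points in general position in $\mathbb R^2$ with*
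$$\mathrm{OPT}_D\ge\frac N{8k}\qquad\text{and}\qquad\mathrm{LB}_D^k=0.$$

*Proof.* We place class 1 on a circle of radius $r$ and class 2 on the concentric unit circle. Let $\omega$ be a uniformly random unit vector. For a labeled tree $T$ of depth $D$, let $T(x)$ be the class it predicts at $x$. For $0<r\le1$, define
$$E_T(r)=\Pr[T(r\omega)\ne1]+\Pr[T(\omega)\ne2],\qquad E(r)=\inf_TE_T(r).$$

*Claim 3. There exists $r\in(0,1)$ with $E(r)=1/(2k)$.*

*Proof of claim.* Let $r<r'$. A line $a^\top x=b$ with $\|a\|_2=1$ and $b\ge0$ meets the segment from $r\omega$ to $r'\omega$ only if $a^\top\omega\in[b/r',b/r]\cap[0,1]$. This interval has length at most $1-r/r'$, so the event has probability at most $\arccos(r/r')/\pi$. It follows that
$$|E_T(r)-E_T(r')|\le2^D\arccos(r/r')/\pi$$
for every $T$, and thus $E$ is continuous.

We have $E(1)=1$. A tree of depth two can assign class 1 to the strip $-2r<x_2\le2r$ and class 2 to its complement, so $E(r)\to0$ as $r\to0$. The claim follows from the intermediate value theorem. ⋄

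Fix this $r$. Divide each circle into $N/2$ equal open arcs, and choose one datapoint in each arc so that no three are collinear. The lines of any tree meet fewer than $2^{D+2}$ arcs, and its prediction is constant on each of the other arcs. Hence
$$\mathrm{OPT}_D\ge\frac N2E(r)-2^{D+2}\ge\frac N{8k}.$$

Now label the even leaves with class 1 and the odd leaves with class 2. Let $\bar w$ be the fractional routing that spreads each datapoint uniformly over the $2^{D-1}$ leaves of its own class. Its total error is zero, so it suffices to prove that $\bar w\in W_D^k$.

Let $S$ be a set of at most $k$ datapoints. Take a tree $T$ with $E_T(r)<1/k$ and rotate it about the origin by a uniformly random angle. Each datapoint is misclassified with probability less than $1/k$, so some rotation classifies all of $S$ correctly.

Move the lines of this tree off the datapoints without changing its routing. We may assume that it has the leaf labels fixed above. Indeed, if two sibling leaves have their labels in the opposite order, we reverse the rule at their parent. If they have the same label, we use a rule that sends all datapoints to the appropriate child.

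At each branch node whose children are not leaves, independently with probability $1/2$, reverse the rule and exchange the two subtrees. This changes neither the leaf labeling nor any prediction on the dataset, and it makes the first $D-1$ turns of each datapoint independent and uniform. The expected routing therefore agrees with $\bar w$ on $S$. □

## References

1. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science **209**, 237–260 (1998)
2. Amaldi, E., Pfetsch, M.E., Trotter, L.E.: On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. Mathematical Programming **95**, 533–554 (2003)
3. Aronov, B., Har-Peled, S.: On approximating the depth and related problems. SIAM Journal on Computing **38**, 899–921 (2008)
4. Berman, P., Karpinski, M.: Approximating minimum unsatisfiability of linear equations. In: Proceedings of SODA (2002)
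5. Bertsimas, D., Dunn, J.: Optimal classification trees. Machine Learning **106**, 1039–1082 (2017)
6. Bollobás, B.: On generalized graphs. Acta Mathematica Academiae Scientiarum Hungaricae **16**, 447–452 (1965)
7. Boutilier, J., Michini, C., Zhou, Z.: Shattering inequalities for learning optimal decision trees. In: Proceedings of CPAIOR (2022)
8. Breiman, L., Friedman, J., Stone, C.J., Olshen, R.A.: Classification and Regression Trees. CRC Press (1984)
9. Bukh, B., Matoušek, J., Nivasch, G.: Lower bounds for weak epsilon-nets and stair-convexity. Israel Journal of Mathematics **182**, 199–228 (2011)
10. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization **19**, 1211–1230 (2008)
11. Dey, S.S., Molinaro, M., Wang, Q.: How good are sparse cutting-planes? In: Proceedings of IPCO (2014), arXiv:1405.1789
12. Eckhoff, J.: An upper-bound theorem for families of convex sets. Geometriae Dedicata **19**, 217–227 (1985)
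13. Kalai, G.: Intersection patterns of convex sets. Israel Journal of Mathematics **48**, 161–174 (1984)
14. Michini, C., Zhou, Z.: A polyhedral study of multivariate decision trees. INFORMS Journal on Optimization, https://doi.org/10.1287/ijoo.2023.0017
15. Montejano, L., Oliveros, D.: Tolerance in Helly-type theorems. Discrete & Computational Geometry **45**, 348–357 (2011)
16. Pfetsch, M.E.: Branch-and-cut for the maximum feasible subsystem problem. SIAM Journal on Optimization **19**, 21–38 (2008)
17. Soberón, P.: Robust Tverberg and colourful Carathéodory results via random choice. Combinatorics, Probability and Computing **27**, 427–440 (2018)
18. Zhu, H., Murali, P., Phan, D.T., Nguyen, L.M., Kalagnanam, J.: A scalable MIP-based method for learning optimal multivariate decision trees. In: Advances in Neural Information Processing Systems 33 (2020)

## Correction to Lemma 3 and the introduction

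Lemma 3 as first stated, with the factor $h^4$, is **not proved**, and neither is the exponent $1/(p+1)$ announced in the introduction. For fixed $p$, the proved range for the exponent is from $1/(p+4)$ to $1/(p-1)$, as in Corollary 1. The statement and proof below replace that lemma and the part of its proof after Claim 1. Theorems 1–4 and Corollary 1 rely on no stronger form of it.

**Lemma 3 (corrected).** *Let $\tau(R)\ge n\ge1$ and $0<\delta<1$. There exists $S\subseteq R$ with $\tau(S)>(1-\delta)n$ and $|S|\le5h^3n\,\delta^{-h}\ln(n+h)$.*

*Proof.* As in Section 3, Bollobás's theorem lets us assume $|R|<(n+h)^h$, and Claim 1 holds for a $\theta$-sample $Q$ of $R$ with $\theta=h/(n+d)$. Draw $m=\lceil4h^2n\,\delta^{-h}\ln(n+h)\rceil$ independent copies of $Q$.

Fix $T\subseteq R$ with $|T|\le(1-\delta)n$. By Claim 1, the probability that no copy is both infeasible and disjoint from $T$ is at most $e^{-m\delta^h/(4h)}\le(n+h)^{-hn}$. There are at most $(|R|+1)^{n-1}<(n+h)^{hn}$ such sets $T$. Hence, in some outcome, each of them is avoided by an infeasible copy.

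Choose an infeasible subset of size at most $h$ in each infeasible copy, and let $S$ be their union. Deleting at most $(1-\delta)n$ elements leaves one of these subsets intact, so $\tau(S)>(1-\delta)n$. Finally, $|S|\le hm\le5h^3n\,\delta^{-h}\ln(n+h)$. □
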